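# Stein's Phenomenon and Sparse Estimation of Correlation Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse estimators of a correlation matrix often beat the sample correlation matrix, even when the truth is dense. We ask whether any estimator can beat it for every population. For at least five normal observations with unknown mean and covariance, and under Frobenius loss, the sample correlation matrix is shown to be admissible for two variables and inadmissible for three or more. In particular Pearson's coefficient, unlike the sample variance, cannot be uniformly improved. In high dimensions, an algorithm is given that converts any estimator of a correlation matrix into one that dominates the sample correlation matrix. Applied to an $\ell_1$ penalized estimator, it gives a positive definite, scale invariant estimator that has smaller risk at every population and retains the fast rate of convergence at sparse ones.

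Keywords: Admissibility; Correlation matrix; High-dimensionality; Positive definiteness; Sparsity.

## 1. Introduction

The correlation matrix describes dependence in a form that is free of the units of measurement. Let $x_1,\dots,x_n$ be independent $N_p(\mu,\Sigma^0)$ observations, where $p\ge2$ and both $\mu\in\mathbb R^p$ and $\Sigma^0\succ0$ are unknown. The usual estimate of the population correlation matrix $R^0$ is

$$R_n=D_n^{-1}\Sigma_nD_n^{-1},\qquad \Sigma_n=\frac1\nu\sum_{i=1}^n(x_i-\bar x)(x_i-\bar x)^T,\qquad \nu=n-1,$$

where $D_n$ is the diagonal matrix of sample standard deviations. The risk of an estimator $\hat R$ is $\mathcal R(\hat R)=E\|\hat R-R^0\|_F^2$. An estimator *dominates* $R_n$ if its risk is nowhere larger and somewhere smaller. If no estimator does so, $R_n$ is *admissible*.

When $p$ is large, it is customary to regularize. Bickel and Levina (2008) thresholded the sample covariances, and Rothman (2012), Xue et al. (2012) and Liu et al. (2014) combined sparsity with positive definiteness. Cui, Leng and Sun (2016) studied the sparse estimator of the correlation matrix (SEC),

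$$\hat R_{\rm sec}=\arg\min_R\ \tfrac12\|R-R_n\|_F^2+\lambda|R|_1\quad\text{subject to } R\succeq\varepsilon I,\ R_{jj}=1,\ j=1,\dots,p, \tag{1}$$

where $|\cdot|_1$ is the entrywise $\ell_1$ norm. They obtained the squared Frobenius rate $s\log p/n$ when $R^0$ has $s$ nonzero off-diagonal entries. In their simulations the sparse estimators outperformed $R_n$ in every model, including a dense one.

This suggests that regularization might be had at no risk. The estimator (1) does not itself offer such a guarantee: as $R^0$ approaches the matrix of ones, the risk of $R_n$ tends to zero and that of (1) does not. The underlying question is whether any estimator dominates $R_n$.

For means and covariances the corresponding questions have classical answers. The sample mean is admissible exactly in dimensions one and two (Stein (1956)). Every multiple of the sample variance is inadmissible when the mean is unknown (Stein (1964)). James and Stein (1961), Haff (1980) and Takemura (1984) gave estimators that dominate the sample covariance matrix.

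Less is known for correlations. Olkin and Pratt (1958) found the best unbiased estimator of one coefficient, Pal and Lim (2000) studied large-sample second-order admissibility, and Berger and Sun (2008) examined objective priors. Lin and Perlman (1985), Schäfer and Strimmer (2005) and Dey and Stephens (2018) proposed shrinkage estimators of $R^0$, supported by approximations and simulations. To our knowledge, exact admissibility has not been decided, either for the matrix or for a single coefficient. The covariance arguments do not carry over, because $R^0$ is a nonlinear function of $\Sigma^0$ and there is no free scale to shrink.

We prove two main results.

1. For $n\ge5$, $R_n$ is admissible among all estimators if and only if $p=2$.
2. When $\min(n,p)$ exceeds a constant multiple of $\log(np)$, there is a positive definite, scale invariant estimator whose risk is strictly smaller than that of $R_n$ at every $R^0$, and which equals (1) with high probability when $R^0$ is sparse.

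Section 2 gives a dominating estimator for $p\ge3$. Section 3 describes the high-dimensional algorithm, Section 4 states the theorems, and Section 5 concludes. The proofs are in the appendix.

## 2. Improved Estimation of Correlation

Let $\mathcal C$ be the convex set of $p\times p$ positive semidefinite matrices with unit diagonal, and let $\mathcal P$ be the Frobenius projection onto $\mathcal C$. Applying $\mathcal P$ never increases the loss. Write $M^\circ$ for the matrix $M$ with its diagonal set to zero. All matrices in $\mathcal C$ have the same diagonal, so for $X\in\mathcal C$, a vector $v$ and a scalar $a$,

$$\|X-R^0\|_F^2-\|X+a(vv^T)^\circ-R^0\|_F^2=2a\,(v^TR^0v-v^TXv)-a^2\|(vv^T)^\circ\|_F^2. \tag{2}$$

A small step therefore helps whenever $X$ understates the variance in the direction $v$.

Take first $p=3$. The singular correlation matrices

$$A_1=\begin{pmatrix}1&-\frac12&-\frac12\\-\frac12&1&-\frac12\\-\frac12&-\frac12&1\end{pmatrix},\qquad A_2=\begin{pmatrix}1&0&-\frac1{\sqrt2}\\0&1&-\frac1{\sqrt2}\\-\frac1{\sqrt2}&-\frac1{\sqrt2}&1\end{pmatrix}$$

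have null vectors $v_1=(1,1,1)^T$ and $v_2=(1,1,\sqrt2)^T$. Put $K=8^\nu$ and $t=1/(200K^2)$. For $k=1,2$, let $U_k$ be the set of symmetric matrices $X$ with unit diagonal such that

$$\|X-(1-t)A_k-tI\|_F\le t/2 .$$

These are disjoint balls of equal volume, and $X\succeq(t/2)I$ on both. Define

$$\hat R_3=\begin{cases}R_n+a(R_n)(v_kv_k^T)^\circ&\text{if }R_n\in U_k,\ k=1,2,\\ R_n&\text{otherwise,}\end{cases}\qquad a(X)=\frac t5\Big(\frac t2\Big)^{3\nu/2}(\det X)^{(4-\nu)/2}. \tag{3}$$

On the two balls $a(X)\le t/5$, so $\hat R_3$ is a positive definite correlation matrix. For $p>3$, we define $\hat R_3$ by applying (3) to the leading $3\times3$ block of $R_n$ and then applying $\mathcal P$.

The idea is as follows. No correlation matrix has small variance along both $v_1$ and $v_2$, so at least one of the two corrections helps. A change of units carries one null space to the other, and this makes the two balls comparably likely under every population. The helpful correction then outweighs the other one.

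## 3. The Algorithm

The gain from (3) is extremely small. To obtain large gains, we construct a second correction whose benefit can be quantified. That benefit pays for the small chance of switching wrongly to a regularized estimator.

### 3.1. Correcting the largest multiple correlation

For a positive definite $8\times8$ correlation matrix $A$, let

$$y_i(A)=1/(A^{-1})_{ii},\qquad y(A)=\min_i y_i(A).$$

Thus $1-y_i(A)$ is the squared multiple correlation of variable $i$ with the other seven, whose sample version is biased upward (Wishart (1931)). Let $i$ be the first index attaining the minimum, and set

$$v=y(A)A^{-1}e_i,\qquad G(A)=y(A)(vv^T)^\circ .$$

Let $\mathcal J$ be the family of arithmetic progressions of length eight in $\{1,\dots,p\}$. A pair of indices lies in at most $\binom82=28$ of them, and $p^2/20\le|\mathcal J|\le p^2$ for $p\ge50$. Write $M_J$ for the principal submatrix of $M$ on $J$. Let $G_J$ be $G((R_n)_J)$, padded with zeros to size $p\times p$. We put

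$$\tilde R=R_n+\frac1{2000\nu}\sum_{J\in\mathcal J}G_J,\qquad Y_n=\sum_{J\in\mathcal J}y((R_n)_J)^2 . \tag{4}$$

### 3.2. Calibration

A positive definite correlation matrix is obtained as

$$\check R=(1-\gamma)\mathcal P(\tilde R)+\gamma I,\qquad \gamma=(np)^{-5}Y_n. \tag{5}$$

Given $R_n$, step (4) takes $O(p^2)$ operations. The projection in (5) is a nearest correlation matrix problem, which can be solved as in Qi and Sun (2006).

### 3.3. Switching to a regularized estimator

Let $T$ be any estimator with values in $\mathcal C$. Let $T'$ be any $\mathcal C$-valued estimator that uses only the first $\lceil n/2\rceil$ observations, typically the same method applied to that half. Put $\ell=\log(np)$, and let $\eta$ be the absolute constant in Theorem 2 below.

> **The Safeguarding Algorithm.**
>
> *Step 1.* Compute the sample correlation matrix $R''$ of the last $\lfloor n/2\rfloor$ observations. With $m=\lfloor n/2\rfloor-1$, set $\hat d=\{(\|R''-T'\|_F^2-p^2/m)_+\}^{1/2}$.
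>
> *Step 2.* If $\|R_n\|_F^2\le\eta p^2/\ell$ and $\hat d+\|T-T'\|_F\le0.75\,p/\sqrt n$, return $\hat R=T$.
>
> *Step 3.* Otherwise return $\hat R=\check R$.

The output is positive definite whenever $T$ is. It is scale invariant whenever $T$ and $T'$ are.

## 4. Statistical Properties

We begin with admissibility. No invariance or regularity is required of the competing estimators.

**Theorem 1.**

*a. If $p=2$ and $n\ge5$, then $R_n$ is admissible. Equivalently, Pearson's correlation coefficient is admissible under squared error loss in the bivariate normal model with all five parameters unknown.*

*b. If $p\ge3$ and $n\ge4$, then $\mathcal R(\hat R_3)<\mathcal R(R_n)$ for every $\mu$ and every $\Sigma^0\succ0$.*

Part b allows $p>n$. Although the critical dimension is the same as for a normal mean, the proof rests on the boundary of $\mathcal C$. For $p=2$ there are only two singular correlation matrices. For $p=3$ there is a continuum of them whose null spaces are related by changes of units.

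For part a we construct a prior on $\Sigma^0$ under which Pearson's coefficient is exactly the posterior mean. The prior is not scale invariant, and its tails in the variances are light enough to handle the unknown mean by the method of Blyth (1951). Kiefer and Schwartz (1965) used non-invariant priors in a similar spirit to prove admissibility of invariant tests.

We now turn to the algorithm. Let $Y=\sum_{J\in\mathcal J}y(R^0_J)^2$, which is positive for every $R^0\succ0$.

**Theorem 2.** *There are absolute constants $\eta,C_0>0$ such that the following holds whenever $\min(n,p)\ge C_0\ell$. Let $\hat R$ be the output of the algorithm for any $T$ and $T'$.*

*a. For every $\mu$ and every $\Sigma^0\succ0$,*

$$\mathcal R(\hat R)\le\mathcal R(R_n)-\frac{Y}{5000\,n^2}.$$

*b. Put $D=\max(\|T-R^0\|_F,\|T'-R^0\|_F)$. If $\|R^0\|_F^2\le\eta p^2/(4\ell)$, then*

$$\Pr(\hat R\ne T)\le\Pr\Big(D>\frac{p}{5\sqrt n}\Big)+2(np)^{-6},\qquad \mathcal R(\hat R)\le31\,ED^2+(np)^{-4}.$$

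The condition in part b asks only that the mean squared correlation be at most a small multiple of $1/\log(np)$. In that range the loss of $R_n$ is close to $p^2/n$. Thus any method that does substantially better there, whether it exploits sparsity, banding or weak factors, is returned unchanged with high probability.

For the SEC estimator this gives the following result.

**Corollary 1.** *Assume $\min(n,p)\ge C_0\ell$. Let $T$ and $T'$ be the estimator (1) computed from the full sample and from its first half, with $0<\varepsilon\le n^{-1/2}$ and $\lambda=M\sqrt{\ell/n}$ for a sufficiently large absolute constant $M$. Then $\hat R$ is a positive definite, scale invariant correlation matrix. There are absolute constants $C,c>0$ such that, for every $R^0\succ0$ with $s$ nonzero off-diagonal entries,*

$$\mathcal R(\hat R)<\mathcal R(R_n)\qquad\text{and}\qquad \mathcal R(\hat R)\le C\,\frac{s\log(np)}{n}+2(np)^{-4}.$$

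*If $s\le cp^2/\ell$, then $\hat R=\hat R_{\rm sec}$ with probability at least $1-4(np)^{-6}$.*

When $n$ is at most a power of $p$, this is the rate of Cui et al. (2016). Neither $s$ nor a lower bound on the eigenvalues of $R^0$ is needed.

## 5. Conclusion

The sample correlation matrix of at least five normal observations can be uniformly improved exactly when there are three or more variables. In high dimensions, uniform improvement is compatible with sparsity, positive definiteness and the fast sparse rate.

The results concern normal data and Frobenius loss. The constants in Theorem 2 have not been optimized, and the guaranteed gain at strongly correlated populations is small. A smooth dominating estimator with appreciable gains at small $n$ and $p$ remains to be found.

## Appendix

Throughout, $C$ denotes a finite constant that may change from line to line. Auxiliary notation is local to each subsection. We use the facts that $\nu\Sigma_n$ is Wishart with $\nu$ degrees of freedom and independent of $\bar x$, and that the law of $R_n$ depends only on $R^0$.

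### A.1. Two variables

Put $g(x)=\Gamma(x)/\Gamma(x+\frac12)$ and $\beta=0.55$.

**Lemma 1.** *There is a measurable function $\psi$ on $(0,\infty)\times\mathbb R$, with $0<\psi(t,\theta)\le Ce^{-\beta|\theta|}$, whose transform*

$$V(x,\delta)=\int_0^\infty\!\!\int_{\mathbb R} e^{-(x-5/4)t+\delta\theta}\psi(t,\theta)\,d\theta\,dt$$

*satisfies, for $x>5/4$ and $-\beta<\delta<\beta$,*

$$V(x+1,\delta)=(x-\tfrac54)\,g(x+\delta)\,g(x-\delta)\,V(x,\delta). \tag{6}$$

**Proof.** We construct a signed solution and then smooth it in $\theta$ to make it positive. For complex $\delta$ with $|\mathrm{Re}\,\delta|<5/4$, define

$$q_\delta(t)=\frac{2e^{-5t/4}\{\cosh(\delta t)-\cosh(t/4)\}}{t(1-e^{-t})(1+e^{-t/2})},\qquad Q_\delta(t)=1+\sum_{k\ge1}\frac{(-1)^k}{k!}\int_0^tq_\delta^{*k}(z)\,dz,$$

where $q_\delta^{*k}$ is the $k$-fold convolution on $(0,\infty)$. The denominator of $q_\delta$ is at least $t^2/(1+t)$, and $2|\cosh z-1|\le|z|^2\cosh(\mathrm{Re}\,z)$. Hence $Q_\delta(t)$ is analytic in $\delta$, and $|Q_\delta(t)-1|\le e^{\|q_\delta\|_1}-1$. Moreover,

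$$\|q_\delta\|_1\le20\big(|\delta|^2+\tfrac1{16}\big)\qquad\text{for }|\mathrm{Re}\,\delta|\le1. \tag{7}$$

For real $|\delta|\le\beta$, both hyperbolic cosines in $q_\delta$ lie in $[1,\cosh\beta t]$. So

$$\|q_\delta\|_1\le\beta^2\int_0^\infty(1+t)e^{-5t/4}\cosh(\beta t)\,dt=\frac{\beta^2}2\big(0.7^{-1}+0.7^{-2}+1.8^{-1}+1.8^{-2}\big)<0.66 .$$

It follows that

$$Q_\delta(t)\ge2-e^{0.66}>0.06\qquad\text{for } t>0,\ -\beta\le\delta\le\beta. \tag{8}$$

By (7), $|e^{21\delta^2}Q_\delta(t)|\le Ce^{-(\mathrm{Im}\,\delta)^2}$ on the strip $|\mathrm{Re}\,\delta|\le1$, uniformly in $t$. Set

$$u(t,\theta)=\frac1{2\pi}\int_{\mathbb R} e^{-i\xi\theta}e^{-21\xi^2}Q_{i\xi}(t)\,d\xi .$$

This function is real, because $Q_{i\xi}(t)$ is real and even in $\xi$. Moving the line of integration to $\mathrm{Re}\,\delta=\pm1$ gives $|u(t,\theta)|\le Ce^{-|\theta|}$. Fourier inversion and analytic continuation then give

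$$\int u(t,\theta)e^{\delta\theta}d\theta=e^{21\delta^2}Q_\delta(t),\qquad -1<\delta<1. \tag{9}$$

For $\epsilon>0$ let

$$\kappa(\theta)=(\cosh\epsilon\theta)^{-\beta/\epsilon},\qquad \psi(t,\theta)=\int u(t,z)\kappa(\theta-z)\,dz.$$

We have $(\log\kappa)'(\theta)=-\delta_\theta$, where $\delta_\theta=\beta\tanh\epsilon\theta$, and $-\epsilon\le(\log\kappa)''\le0$. Therefore

$$\Big|\frac{\kappa(\theta-z)}{\kappa(\theta)}-e^{\delta_\theta z}\Big|\le\frac\epsilon2z^2e^{\beta|z|}.$$

With (8) and (9), this yields $0.06-C\epsilon\le\psi(t,\theta)/\kappa(\theta)\le C$ for $\epsilon\le1$, with $C$ independent of $\epsilon$. Fix $\epsilon$ so small that the lower bound is positive. Since $\kappa(\theta)\le2^{\beta/\epsilon}e^{-\beta|\theta|}$, the stated bounds on $\psi$ follow.

It remains to prove (6). By (9), $\int\psi(t,\theta)e^{\delta\theta}d\theta=c(\delta)Q_\delta(t)$ for $|\delta|<\beta$, where $c(\delta)>0$ does not depend on $t$. Taking the Laplace transform of the series for $Q_\delta$ gives

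$$V(x,\delta)=\frac{c(\delta)}{x-5/4}\exp\Big\{-\int_0^\infty e^{-(x-5/4)t}q_\delta(t)\,dt\Big\}.$$

Hence

$$\frac{V(x+1,\delta)}{V(x,\delta)}=\frac{x-5/4}{x-1/4}\exp\int_0^\infty\frac{2e^{-xt}\{\cosh(\delta t)-\cosh(t/4)\}}{t(1+e^{-t/2})}\,dt. \tag{10}$$

The integral formula for the digamma function gives $(\log g)'(x)=-\int_0^\infty e^{-xt}(1+e^{-t/2})^{-1}dt$. Thus, for $z,z'>0$,

$$\log\frac{g(z)}{g(z')}=\int_0^\infty\frac{e^{-zt}-e^{-z't}}{t(1+e^{-t/2})}\,dt .$$

The exponential in (10) is therefore $g(x+\delta)g(x-\delta)/\{g(x+\frac14)g(x-\frac14)\}$. Since $g(x+\frac14)g(x-\frac14)=1/(x-\frac14)$, we obtain (6). □

For a $2\times2$ matrix $\Sigma\succ0$, let $\rho$ be its correlation and let $f_\Sigma$ be the Wishart density of $S=\nu\Sigma_n$. Let $r$ be the correlation of $S$, and put $e(\Sigma)=E_\Sigma(r-\rho)^2$.

**Lemma 2.** *For $\nu\ge4$ there is a nonzero $\sigma$-finite measure $\Pi$ on the positive definite $2\times2$ matrices such that*

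$$\int(\rho-r)f_\Sigma(S)\,\Pi(d\Sigma)=0\quad\text{for almost every }S, \tag{11}$$

$$\int(1+\mathrm{tr}\,\Sigma)\,e(\Sigma)\,\Pi(d\Sigma)<\infty. \tag{12}$$

**Proof.** Parametrize $\Sigma$ by $\rho$ and $a_i=2\Sigma_{ii}(1-\rho^2)$, $i=1,2$. Then $\det\Sigma=a_1a_2/\{4(1-\rho^2)\}$. Write $s_i=S_{ii}$. Up to a factor depending only on $S$, the density $f_\Sigma(S)$ equals $(\det\Sigma)^{-\nu/2}e^{-W}$, where

$$W=\frac{s_1}{a_1}+\frac{s_2}{a_2}-2\rho r\sqrt{\frac{s_1s_2}{a_1a_2}}\ \ge\ (1-|r|)\Big(\frac{s_1}{a_1}+\frac{s_2}{a_2}\Big).$$

Give $(b,t,\theta)\in(0,1)\times(0,\infty)\times\mathbb R$ the measure

$$b^{-1/2}(1-b)^{-11/4}e^{5t/4}\psi(t,\theta)\,db\,dt\,d\theta .$$

Let $\Lambda$ be its image under

$$\rho=\pm\sqrt{be^{-t}},\qquad a_1a_2=(1-b)e^{-t},\qquad a_1/a_2=e^\theta,$$

where each sign has weight $1/2$. We take $\Pi(d\Sigma)=(\det\Sigma)^{\nu/2}\Lambda(d\Sigma)$.

*Proof of (11).* For $\alpha>7/4$, $|\delta|<\beta$ and integers $j\ge0$,

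$$M_j:=\int a_1^{\alpha+\delta}a_2^{\alpha-\delta}\rho^{2j}\,d\Lambda=B\big(j+\tfrac12,\alpha-\tfrac74\big)\,V(\alpha+j,\delta)<\infty,$$

where $B$ is the beta function. By (6),

$$M_{j+1}=(j+\tfrac12)\,g(\alpha+j+\delta)\,g(\alpha+j-\delta)\,M_j. \tag{13}$$

Fix $r\in(-1,1)$ and put $F(s_1,s_2)=\int(\rho-r)e^{-W}d\Lambda$. Expand $e^{-W}$ in powers of $\rho r$ and use the symmetry of $\Lambda$ in $\rho$. This gives

$$\int_0^\infty\!\!\int_0^\infty s_1^{\alpha+\delta-1}s_2^{\alpha-\delta-1}F(s_1,s_2)\,ds_1\,ds_2=\sum_{j\ge0}(c_{2j+1}M_{j+1}-c_{2j}M_j)\,r^{2j+1},$$

where

$$c_k=\frac{2^k}{k!}\,\Gamma\big(\alpha+\delta+\tfrac k2\big)\,\Gamma\big(\alpha-\delta+\tfrac k2\big).$$

All sums and integrals converge absolutely, because $M_0<\infty$ and the lower bound on $W$ persists when $\rho r$ is replaced by $|\rho r|$.

The ratio $c_{2j}/c_{2j+1}$ is exactly the factor in (13), so every term of the series vanishes. Thus the Mellin transform of $F$ vanishes on an open set of real arguments. By the uniqueness theorem for Laplace transforms, $F=0$ almost everywhere. As $r$ was arbitrary, (11) follows.

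*Proof of (12).* We first show that

$$e(\Sigma)\le C(1-\rho^2)^{3/2}. \tag{14}$$

By symmetry and boundedness it suffices to treat $\rho\ge1/2$. The coefficient $r$ is distributed as the cosine of the angle between $\xi$ and $\rho\xi+\sqrt{1-\rho^2}\,\zeta$, where $\xi,\zeta$ are independent standard normal vectors in $\mathbb R^\nu$. The inequality $\big\|a/\|a\|-a'/\|a'\|\big\|\le2\|a-a'\|/\|a\|$ gives

$$1-r\le8(1-\rho^2)\|\zeta\|^2/\|\xi\|^2 .$$

Now $(r-\rho)^2\le\sqrt2(1-r)^{3/2}+(1-\rho)^2$, and $E\|\xi\|^{-3}<\infty$ for $\nu\ge4$. This proves (14).

Put $w=1-b$. Then $1-\rho^2=1-be^{-t}$ is comparable to $\min(1,w+t)$, and

$$\mathrm{tr}\,\Sigma\le (we^{-t})^{1/2}e^{|\theta|/2}/(1-\rho^2).$$

The integral over $\theta$ converges because $\beta>1/2$. For $k=0,1$, the integral $\int(\mathrm{tr}\,\Sigma)^ke(\Sigma)\,d\Pi$ is therefore at most

$$C\int_0^\infty\!\!\int_0^1(1-w)^{-1/2}\,w^{(\nu+k)/2-11/4}\,e^{-(\nu/2-5/4)t}\,\min(1,w+t)^{(3-\nu)/2-k}\,dw\,dt .$$

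The exponent of $w$ is at least $-3/4$. Near $(w,t)=(0,0)$ the total degree is $-5/4-k/2>-2$. At infinity the integrand decays exponentially. Hence the integral is finite. □

**Proof of Theorem 1a.** A matrix estimator can be symmetrized and given unit diagonal without increasing its loss. So it suffices to consider estimators of $\rho$. Suppose that $r+h$ dominates $r$. By sufficiency and Jensen's inequality, we may take $h=h(\bar x,S)$. At every parameter,

$$Eh^2\le2E\{h(\rho-r)\},\qquad\text{and hence}\qquad Eh^2\le4e(\Sigma). \tag{15}$$

For $L>0$ let $w(x)=\exp\{-\|x\|^2/(2L)\}$ on $\mathbb R^2$. Let $w_\Sigma$ be the convolution of $w$ with the $N(0,\Sigma/n)$ density. Write $d\mathcal M=dx\,f_\Sigma(S)\,dS\,\Pi(d\Sigma)$, and define

$$H_L=\iint E_{\mu,\Sigma}h^2\;w(\mu)\,d\mu\,\Pi(d\Sigma)=\int h^2w_\Sigma\,d\mathcal M,\qquad I_L=\int(\rho-r)^2\frac{(w_\Sigma-w)^2}{w_\Sigma}\,d\mathcal M .$$

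By (12) and (15), $H_L$ is finite. It is also nondecreasing in $L$.

Let $u_1,u_2$ be the eigenvalues of $\Sigma/(nL)$, and put $u=u_1+u_2$. A Gaussian integral gives

$$\int\frac{(w_\Sigma-w)^2}{w_\Sigma}\,dx=2\pi L\Big(\prod_{i=1}^2\frac{1+u_i}{\sqrt{1+2u_i}}-1\Big)\le\frac{2\pi Lu^2}{1+2u}.$$

The right side is at most $\pi\,\mathrm{tr}\,\Sigma/n$, and it tends to zero as $L\to\infty$. By (12) and dominated convergence, $I_L$ is finite and $I_L\to0$.

By the Cauchy–Schwarz inequality, both $h(\rho-r)w_\Sigma$ and $h(\rho-r)(w_\Sigma-w)$ are $\mathcal M$-integrable. Hence so is $h(\rho-r)w$, and its integral is zero by (11) and Fubini's theorem. Integrating (15) now gives

$$H_L\le2\int h(\rho-r)(w_\Sigma-w)\,d\mathcal M\le2\sqrt{H_LI_L}.$$

Thus $H_L\le4I_L\to0$, and monotonicity forces $H_L=0$ for every $L$. The laws of $(\bar x,S)$ are mutually absolutely continuous, so $h=0$ almost surely at every parameter. This contradicts domination. □

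### A.2. Three or more variables

**Proof of Theorem 1b.** The loss is a sum over entries and $\mathcal P$ does not increase it, so we may assume $p=3$. We may also take $\Sigma^0=R^0$.

In the Wishart density, substitute $\nu\Sigma_n=DXD$ with $D=\mathrm{diag}(d_1,d_2,d_3)$. The Jacobian is $8(d_1d_2d_3)^3$. The density of the off-diagonal entries of $R_n$ is therefore proportional to $(\det X)^{(\nu-4)/2}L(X)$, where

$$L(X)=\int_{(0,\infty)^3}(d_1d_2d_3)^{\nu-1}\exp\big\{-\tfrac12\mathrm{tr}\big((R^0)^{-1}DXD\big)\big\}\,dd_1\,dd_2\,dd_3 .$$

The function $L$ is finite and positive at every $X\succ0$, and it is decreasing in the semidefinite order. For a positive diagonal matrix $F$, a change of variables gives $L(FXF)=(\det F)^{-\nu}L(X)$.

For $X\in U_k$ we have

$$\tfrac12(A_k+tI)\preceq X\preceq\tfrac32(A_k+tI). \tag{16}$$

Take $F=\mathrm{diag}(1,1,\sqrt2)$. Both $A_1$ and $FA_2F$ have null vector $(1,1,1)^T$. The other eigenvalues of $A_1$ are $3/2$ and $3/2$, and those of $FA_2F$ are $1$ and $3$. So $\frac23A_1\preceq FA_2F\preceq2A_1$, while $I\preceq F^2\preceq2I$.

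Put $B=A_1+tI$. By (16), $B/3\preceq X\preceq3B$ on $U_1$, and $B/3\preceq FXF\preceq3B$ on $U_2$. Since $2^{\nu/2}3^{3\nu/2}\le K$, we conclude that, for every $R^0$,

$$K^{-1}L(B)\le L(X)\le KL(B),\qquad X\in U_1\cup U_2. \tag{17}$$

Next, $v_2-v_1=(\sqrt2-1)e_3$ and $R^0_{33}=1$. Hence

$$v_1^TR^0v_1+v_2^TR^0v_2\ge\tfrac12(v_2-v_1)^TR^0(v_2-v_1)=\tfrac12(\sqrt2-1)^2>\tfrac1{12}. \tag{18}$$

On $U_k$ we have $v_k^TXv_k\le6t$ by (16). Also $\|(v_kv_k^T)^\circ\|_F^2\le10$ and $a(X)\le t/5$. By (2), the loss at $X\in U_k$ decreases by at least $2a(X)(v_k^TR^0v_k-7t)$.

The determinant in $a(X)$ cancels the one in the density. Thus, for some $c>0$ depending on $R^0$ and $\nu$, (17) and (18) give

$$\mathcal R(R_n)-\mathcal R(\hat R_3)\ge c\sum_{k=1}^2\int_{U_k}(v_k^TR^0v_k-7t)L(X)\,dX\ge c\,\mathrm{vol}(U_1)L(B)\Big(\frac1{12K}-14tK\Big).$$

This is positive because $14tK=0.07/K$. □

### A.3. High dimensions

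In this subsection all constants are absolute, $\|\cdot\|$ denotes the spectral norm of a matrix, and $\tau=p/\sqrt n$.

**Lemma 3.** *Let $p=8$ and $z=y(R_n)/y(R^0)$. If $\nu$ exceeds an absolute constant, then for every $R^0\succ0$,*

$$E\{z(1-z)\}\ge\frac3{4\nu},\qquad Ez^2\le1,\qquad Ez^4\le2 .$$

**Proof.** Put $z_i=y_i(R_n)/y_i(R^0)$, and let $i_0$ minimize $y_i(R^0)$. Then $\min_iz_i\le z\le z_{i_0}$.

Represent $R_n$ as the normalized Gram matrix of the columns of a $\nu\times8$ matrix with independent $N(0,R^0)$ rows. Regress column $i$ on the other seven. Its squared length is $V\sim\chi^2_\nu$. Its residual sum of squares is $y_i(R^0)U$, where $U\sim\chi^2_{\nu-7}$ is independent of the fitted sum of squares. Hence

$$z_i=U/V,\qquad \mathrm{Cov}(U,V)=2(\nu-7)y_i(R^0).$$

Write $U=\nu(1+a)$, $V=\nu(1+b)$ and $\Delta=z_i-1=(a-b)/(1+b)$. By Hölder's inequality and the marginal laws of $U$ and $V$, each of $a,b,\Delta$ has $L^4$ norm $O(\nu^{-1/2})$, uniformly in $R^0$. The identity

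$$z_i(1-z_i)=b-a-a^2+3ab-2b^2+b\Delta(a-2b+\Delta)$$

therefore gives

$$E\{z_i(1-z_i)\}=\frac{1+6y_i(R^0)}{\nu}+O(\nu^{-3/2}).$$

By Markov's inequality, $\Pr(z_i<1/2)=O(\nu^{-2})$ for each $i$, so $\Pr(z<1/2)=O(\nu^{-2})$.

The function $x(1-x)$ is at most $1/4$, is nonnegative on $[0,1/2]$, and decreases on $[1/2,\infty)$. Thus

$$z(1-z)\ge z_{i_0}(1-z_{i_0})-\tfrac14\mathbf 1\{z<1/2\},$$

which proves the first claim. That claim implies $Ez^2\le Ez\le(Ez^2)^{1/2}$, which proves the second. Finally, $Ez^4\le Ez_{i_0}^4=1+o(1)$. □

**Lemma 4.** *If $n$ and $p$ exceed an absolute constant, then*

$$\mathcal R(\check R)\le\mathcal R(R_n)-\frac Y{4000\,n^2},\qquad \|\check R-R_n\|_F\le\frac pn,\qquad EY_n^2\le2Y^2 .$$

**Proof.** In the definition of $G(A)$ we have $v_i=1$ and $v^TAv=y(A)\le1$. Also $|v_j|\le1$ for all $j$, since $(A^{-1})_{ii}$ is the largest diagonal entry of the positive definite matrix $A^{-1}$. Hence $\|G(A)\|_F^2\le56\,y(A)^2$.

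For any positive definite $8\times8$ correlation matrix $B$, the Cauchy–Schwarz inequality gives $v^TBv\ge1/(B^{-1})_{ii}\ge y(B)$. Therefore

$$\langle G(A),B-A\rangle\ge y(A)\{y(B)-y(A)\}.$$

Each off-diagonal entry is covered at most 28 times, so $\|\sum_JG_J\|_F^2\le28\sum_J\|G_J\|_F^2$. Expanding the loss of (4) and applying Lemma 3 to each block gives

$$\mathcal R(R_n)-\mathcal R(\tilde R)\ge\Big(\frac{2}{2000\nu}\cdot\frac3{4\nu}-\frac{28\cdot56}{(2000\nu)^2}\Big)Y\ge\frac Y{3000\,n^2}.$$

Lemma 3 also gives $EY_n\le Y$ and, by Minkowski's inequality, $EY_n^2\le2Y^2$. By convexity,

$$\mathcal R(\check R)\le\mathcal R(\tilde R)+p^2E\gamma\le\mathcal R(\tilde R)+(np)^{-3}Y,$$

and the first claim follows. Finally, $\mathcal P$ is nonexpansive and fixes $R_n$. So $\|\check R-R_n\|_F\le28p/(2000\nu)+\gamma p\le p/n$. □

**Lemma 5.** *Let $\eta$ be sufficiently small and suppose $\ell\le\eta n$. Let $R'$ be a sample correlation matrix with $m\in[n/3,n]$ degrees of freedom, and let $N$ be a fixed symmetric matrix. With probability at least $1-(np)^{-6}$ the following hold, with $C$ independent of $\eta$.*

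*(i) $\max_{i,j}|R'_{ij}-R^0_{ij}|\le C\sqrt{\ell/n}$ and $\|R'\|_F\ge\frac12\|R^0\|_F$.*

*(ii) If $\|R^0\|_F^2\le4\eta p^2/\ell$, then*

$$\Big|\,\|R'-N\|_F-\big(\|R^0-N\|_F^2+p^2/m\big)^{1/2}\Big|\le C\sqrt\eta\,\tau .$$

**Proof.** Write $R=R^0$. We may take $R'$ to be the correlation matrix of $S=R^{1/2}Z^TZR^{1/2}/m$, where $Z$ is an $m\times p$ standard normal matrix. Then

$$|R'_{ij}-S_{ij}|\le|R'_{ij}|\max(|S_{ii}-1|,|S_{jj}-1|). \tag{19}$$

For a fixed symmetric $B$, Bernstein's inequality for weighted chi-square sums shows that, with probability at least $1-(np)^{-9}$,

$$|\langle S-R,B\rangle|\le C\sqrt{\ell/n}\;\|R^{1/2}BR^{1/2}\|_F. \tag{20}$$

We use (20) for $B=(e_ie_j^T+e_je_i^T)/2$ with all $i,j$, for $B=R$, and for $B=R-N$.

The first choice, together with (19), gives the entrywise bound in (i). The second gives $\langle S,R\rangle\ge(1-C\sqrt\eta)\|R\|_F^2$, and hence $\|S\|_F\ge(1-C\sqrt\eta)\|R\|_F$. With (19), this proves the rest of (i).

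For (ii), put $f=\|S-R\|_F$ and $\sigma^2=\|R\|/m$. Then $Ef^2=(p^2+\|R\|_F^2)/m$. As a function of $Z$, almost everywhere,

$$\|\nabla f\|_F^2\le4\|S\|\,\|R\|/m\le4\sigma^2(\|R\|+f).$$

Thus $H=(\|R\|+f)^{1/2}$ is $\sigma$-Lipschitz. The assumptions give

$$\sigma^2\ell\le C\eta\tau,\qquad \sigma^2\ell\,EH^2\le C\eta\tau^2 .$$

The Gaussian Poincaré inequality yields $\mathrm{Var}\,H\le\sigma^2$ and $\mathrm{Var}\,f\le4\sigma^2EH^2\le C\eta\tau^2$. By Gaussian concentration, $|H-(EH^2)^{1/2}|\le C\sigma\sqrt\ell$ with probability at least $1-(np)^{-9}$. On that event,

$$|f-Ef|=|H^2-EH^2|\le C\sigma\sqrt{\ell\,EH^2}+C\sigma^2\ell\le C\sqrt\eta\,\tau .$$

Together with the formula for $Ef^2$ and the variance bound, this shows $|f-p/\sqrt m|\le C\sqrt\eta\,\tau$.

Let $d=\|R-N\|_F$. By (20),

$$|\langle S-R,R-N\rangle|\le C\sqrt{\ell/n}\,\|R\|\,d\le C\sqrt\eta\,\tau d.$$

Hence

$$\big|\,\|S-N\|_F^2-d^2-p^2/m\,\big|\le C\sqrt\eta\,\tau(\tau+d).$$

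Dividing by $(d^2+p^2/m)^{1/2}$ proves (ii) with $S$ in place of $R'$. Finally, (19) gives

$$\|R'-S\|_F\le C\sqrt{\ell/n}\,(\|R\|_F+f)\le C\sqrt\eta\,\tau.$$

A union bound over the at most $p^2+3$ exceptional events completes the proof. □

**Proof of Theorem 2.** Let $\mathcal A$ be the event that Step 2 returns $T$, and put $d=\|T'-R^0\|_F$. Apply Lemma 5 to $R_n$ with $N=R^0$. Apply it also to $R''$ with $N=T'$, conditionally on the first half of the sample. Let $\mathcal E$ be the event that both applications succeed, so that $\Pr(\mathcal E^c)\le2(np)^{-6}$.

We fix $\eta\le1/2240$ small and then $C_0$ large. If $\|R^0\|_F^2\le4\eta p^2/\ell$, Lemmas 4 and 5 show that on $\mathcal E$,

$$\|R_n-R^0\|_F\in[0.9\tau,1.1\tau],\qquad \|\check R-R^0\|_F\in[0.9\tau,1.1\tau], \tag{21}$$

$$|\hat d-d|\le0.05\tau\quad\text{whenever }\min(d,\hat d)\le\tau. \tag{22}$$

To see (22), note that if $\min(d,\hat d)\le\tau$, both quantities compared in Lemma 5(ii) are $O(\tau)$. Hence $|\hat d-d|^2\le|\hat d^2-d^2|\le C\sqrt\eta\,\tau^2$.

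*Part a.* On $\mathcal A\cap\mathcal E$, the first condition of Step 2 and Lemma 5(i) give $\|R^0\|_F^2\le4\eta p^2/\ell$. The second condition, with (21) and (22), then gives

$$\|T-R^0\|_F\le d+\|T-T'\|_F\le0.8\tau<\|\check R-R^0\|_F .$$

The loss of any correlation matrix is at most $4p^2$. Therefore

$$\mathcal R(\hat R)\le\mathcal R(\check R)+4p^2\Pr(\mathcal A\cap\mathcal E^c). \tag{23}$$

Since $Y$ can be arbitrarily small, we need a bound on this probability that is proportional to $Y$. On $\mathcal A$ we have

$$\sum_{J\in\mathcal J}\|(R_n)_J-I\|_F^2\le28\eta p^2.$$

As $|\mathcal J|\ge p^2/20$, some $J$ has $\|(R_n)_J-I\|_F^2\le560\eta\le1/4$. For this block, $y((R_n)_J)\ge\lambda_{\min}((R_n)_J)\ge1/2$. So $Y_n\ge1/4$ on $\mathcal A$, and

$$\Pr(\mathcal A\cap\mathcal E^c)\le4E(Y_n\mathbf 1_{\mathcal E^c})\le4\{EY_n^2\,\Pr(\mathcal E^c)\}^{1/2}\le8Y(np)^{-3}.$$

Combining this with (23) and Lemma 4, we get

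$$\mathcal R(\hat R)\le\mathcal R(R_n)-\frac Y{4000\,n^2}+\frac{32Y}{n^3p}\le\mathcal R(R_n)-\frac Y{5000\,n^2}.$$

*Part b.* On $\mathcal E$, (21) gives

$$\|R_n\|_F\le\|R^0\|_F+1.1\tau\le p\sqrt{\eta/\ell},$$

because $C_0$ is large. If also $D\le\tau/5$, then (22) gives $\hat d+\|T-T'\|_F\le0.65\tau$, and so $\mathcal A$ occurs. This proves the probability bound.

It also shows that $D>\tau/5$ on $\mathcal E\cap\mathcal A^c$. On that event, $\|\hat R-R^0\|_F\le1.1\tau\le5.5D$. On $\mathcal A$ the loss is at most $D^2$. The event $\mathcal E^c$ contributes at most $8p^2(np)^{-6}\le(np)^{-4}$ to the risk. □

**Proof of Corollary 1.** Domination is Theorem 2a. For the rate we use the basic inequality of Xue et al. (2012) and Cui et al. (2016).

The matrix $R^\varepsilon=(1-\varepsilon)R^0+\varepsilon I$ is feasible for (1) and has the same support as $R^0$. By Lemma 5(i), with probability at least $1-(np)^{-6}$, every entry of $R_n-R^\varepsilon$ is at most $\lambda$ in absolute value.

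Let $\Delta=T-R^\varepsilon$, which has zero diagonal. Let $\Delta_0$ be its restriction to the off-diagonal support of $R^0$. On the event just described, the optimality of $T$ gives

$$\tfrac12\|\Delta\|_F^2\le\lambda|\Delta|_1+\lambda(|R^\varepsilon|_1-|T|_1)\le2\lambda|\Delta_0|_1\le2\lambda\sqrt s\,\|\Delta\|_F .$$

Since $\|R^\varepsilon-R^0\|_F\le\varepsilon\sqrt s$, we get $\|T-R^0\|_F\le5\lambda\sqrt s$. The same argument applies to $T'$. Thus $D\le5\lambda\sqrt s$ with probability at least $1-2(np)^{-6}$.

Suppose that $s\le cp^2/\ell$ for a small constant $c$. Then $\|R^0\|_F^2\le p+s\le\eta p^2/(4\ell)$ and $5\lambda\sqrt s\le\tau/5$. The risk bound and the probability bound both follow from Theorem 2b.

If instead $s>cp^2/\ell$, we use (19), which implies $\mathcal R(R_n)\le Cp^2/n$ for every $R^0$. Domination then gives $\mathcal R(\hat R)<\mathcal R(R_n)\le Cs\ell/n$. □
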